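\documentclass{scrartcl}
\KOMAoptions{paper=letter}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\maximin}{maximin}
\DeclareMathOperator{\minimax}{minimax}
\DeclareMathOperator{\Sun}{Sun}
\DeclareMathOperator{\Mix}{Mix}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\simu}{\trianglerighteq}
\newcommand{\sure}[1]{\langle #1\rangle}

\title{From Weak Saddles to\\ von Neumann's Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Von Neumann's value of a zero-sum game presupposes mixed strategies and expected utility. Shapley's weak saddles require neither, and they assign to every finite zero-sum game an \emph{ordinal value}. We study evaluations of games that depend only on the ordinal value and are compatible with backward induction in two-stage games with arbitrary public signals. On win-lose games, we show that every such evaluation is a function of von Neumann's value: up to relabeling, it is that value or one of four degenerate coarsenings. No monotonicity, continuity, or numerical structure is assumed. For real payoffs, every certainty equivalent that has the two properties and is strictly increasing in both payoffs of matching pennies is given by von Neumann's value with respect to an essentially unique utility function. The mixed-strategy value and expected utility thus follow from axioms that mention neither lotteries nor sums of payoffs.
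\end{abstract}

\section{Introduction}

There are two classical ways of dealing with zero-sum games that have no saddle point. \Citet{vN28} let the players randomize and compare expected payoffs. \Citet{Sha53a,Sha64} let them choose \emph{sets} of actions and compare payoffs by dominance. Shapley's \emph{weak saddles} depend only on how the outcomes are ranked, and so they escape the objection that someone who plays a game once has no evident reason to care about expectations \citep{Aum87}. By the ordinal minimax theorem of \citet{BBS16}, all weak saddles of a game induce the same subgame up to renaming actions. We call this subgame the \emph{ordinal value} of the game. It determines von Neumann's value but carries much more information: \citet{BBS26} recently showed that, already in win-lose games, it can encode the satisfiability of a formula.

This raises the question of whether the additional information supports a different theory of what a game is worth. We show that, in win-lose games, none of it survives backward induction. An \emph{evaluation} assigns to every game an arbitrary object, such as a number, a set, or an indifference class. We call it \emph{coherent} if it has two properties. First, restricting a game to a weak saddle does not change its evaluation. Second, if a first stage of play produces a public signal that determines a continuation game, then the evaluation of the whole depends only on the matrix of evaluations of the continuation games. For von Neumann's value, the second property is the recursion on which the theory of stochastic games rests \citep{Sha53b}. Neither property refers to chance.

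Our main result is that every coherent evaluation of win-lose games is a function of von Neumann's value (\Cref{thm:winlose}). Up to relabeling, there are exactly five such evaluations: von Neumann's value, the pure maximin payoff, the pure minimax payoff, the pair of the latter two, and the constant evaluation. With more than two payoffs, additional regularity conditions yield expected utility as well. If there are a best and a worst payoff, every coherent evaluation that is complete and Archimedean ranks games by von Neumann's value with respect to some utility function (\Cref{thm:ranking}). For certainty equivalents of games with real payoffs, it suffices that matching pennies becomes strictly more valuable when either of its payoffs is raised; continuity is then a consequence (\Cref{thm:ce}). Finally, we list all coherent certainty equivalents that commute with adding a constant to the payoffs. Von Neumann's value is the only one that treats the two players symmetrically (\Cref{cor:cara}).

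The earlier axiomatizations of the value that we are aware of take some form of mixing as given. \Citet{Vil63} postulates that a row dominated by a mixture of other rows can be deleted, and \citet{Tij81} and \citet{NV04} likewise work with the mixed extension. The closest predecessor is due to \citet{HMS94}, who derive utility and value jointly; the entries of their matrices are lotteries, on which they impose an independence axiom. \Citet{BB19,BB24} characterize maximin strategies and Nash equilibria using convex combinations of games, and a recent preprint \citep{ICS26} determines the evaluations of lotteries under which the minimax equality holds. In our setting, there are no lotteries to begin with. \Cref{thm:ce} can be viewed as an analog for games of the characterization of quasi-arithmetic means by \citet{Kol30} and \citet{Nag30}.

The proof of \Cref{thm:winlose} is combinatorial. It builds on the idea that a simultaneous move can stand in for a coin toss, as in the jointly controlled lotteries of \citet{AM95}. The difficulty is that the players produce such a coin together, whereas a mixed strategy must be private. We overcome it by comparing two versions of a two-stage game that differ only in whose first move is announced (\Cref{lem:sun}). Finitely many applications of this step reproduce any rational mixed strategy exactly. We use the minimax theorem and do not reprove it, and our results concern the evaluation of games rather than the way they are played.

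\section{Preliminaries}\label{sec:prelim}

Fix a nonempty set $O\subseteq\Reals$ of payoffs. A \emph{game} is a matrix $A=(a_{r,c})_{r\in\R,c\in\C}$ with entries in $O$, where $\R$ and $\C$ are finite and nonempty. The row player prefers large entries and the column player small ones. \emph{Win-lose games} are those with $O=\{0,1\}$. We write $\sure{x}$ for the $1\times1$ game with payoff $x$, $I_n$ for the $n\times n$ identity matrix, $u\circ A$ for the matrix $(u(a_{r,c}))$, and $[n]$ for $\{1,\dots,n\}$. Von Neumann's value is denoted by $\val(A)$, and the pure security levels by $\maximin(A)=\max_r\min_c a_{r,c}$ and $\minimax(A)=\min_c\max_r a_{r,c}$. A matrix with rational entries has a rational value and rational optimal strategies.

Let $R\subseteq\R$ and $C\subseteq\C$ be nonempty. Then $R\times C$ is a \emph{weak generalized saddle point} (weak GSP) if for every $r\in\R$ there is $r'\in R$ with $a_{r',c}\ge a_{r,c}$ for all $c\in C$, and for every $c\in\C$ there is $c'\in C$ with $a_{r,c'}\le a_{r,c}$ for all $r\in R$. The inclusion-minimal weak GSPs are the \emph{weak saddles}. We use two results of \citet[Lemma~1 and Theorem~1 of the arXiv version]{BBS16}. First, if $R\times C$ is a weak GSP of $A$, then the weak GSPs of the subgame $A|_{R\times C}$ are exactly the weak GSPs of $A$ contained in $R\times C$. Second, the subgames induced by any two weak saddles of $A$ agree up to renaming rows and columns. This common subgame is the \emph{ordinal value} of $A$.

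A \emph{two-stage game} consists of a \emph{signal function} $\sigma\colon\R\times\C\to\Omega$, where $\Omega$ is finite, and a \emph{continuation game} $B_\omega$ for every $\omega\in\Omega$. The players choose $r$ and $c$, observe the signal $\omega=\sigma(r,c)$, and then play $B_\omega$. We identify this game with its normal form $\sigma[B]$. Its rows are the tuples $(r,(s_\omega)_{\omega\in\Omega})$ and its columns the tuples $(c,(d_\omega)_{\omega\in\Omega})$, where $s_\omega$ is a row and $d_\omega$ a column of $B_\omega$. The payoff is the entry $(s_\omega,d_\omega)$ of $B_\omega$ for $\omega=\sigma(r,c)$. Different signals may lead to the same continuation game, and a signal need not reveal the first-stage actions. If $\sigma$ is the identity, we speak of \emph{perfect monitoring}. Up to renaming, every game $A$ is the two-stage game with perfect monitoring and continuation games $\sure{a_{r,c}}$.

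An \emph{evaluation} is a map $v$ from games to an arbitrary set. Two evaluations agree \emph{up to relabeling} if they induce the same partition of games. An evaluation is \emph{coherent} if it satisfies the following two axioms.
\begin{description}
\item[Saddle invariance.] If $R\times C$ is a weak saddle of $A$, then $v(A)=v(A|_{R\times C})$.
\item[Recursivity.] If $\sigma[B]$ and $\sigma'[B']$ have the same first-stage actions and $v(B_{\sigma(r,c)})=v(B'_{\sigma'(r,c)})$ for all $r$ and $c$, then $v(\sigma[B])=v(\sigma'[B'])$.
\end{description}
Both axioms use only the order of $O$.

\section{Results}\label{sec:results}

We begin with a way of comparing games through their pure strategies. Game $A$ \emph{simulates} game $B$, written $A\simu B$, if there are a map $f$ from the rows of $B$ to the rows of $A$ and a map $g$ from the columns of $A$ to the columns of $B$ such that
\[
a_{f(s),c}\ge b_{s,g(c)}\qquad\text{for all rows $s$ of $B$ and all columns $c$ of $A$.}
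\]
This relation is reflexive and transitive. For win-lose games, such pairs of maps are known as Galois--Tukey connections or Dialectica morphisms \citep[see][]{Bla95}.

\begin{proposition}\label{prop:sim}
Two games have the same ordinal value if and only if they simulate each other. An evaluation is saddle invariant if and only if it depends only on the ordinal value.
\end{proposition}

\begin{proof}
A game and its restriction to a weak GSP simulate each other: in each direction, one map is the inclusion and the other sends every action to one that dominates it. Hence games with the same ordinal value simulate each other.

Conversely, let $(f,g)$ witness $A\simu B$ and let $(f',g')$ witness $B\simu A$. Form the block matrix $M$ with diagonal blocks $A$ and $B$ in which row $r$ of $A$ yields $a_{r,g'(d)}$ against column $d$ of $B$, and row $s$ of $B$ yields $b_{s,g(c)}$ against column $c$ of $A$. The block $A$ is a weak GSP of $M$, because with respect to it $f(s)$ dominates $s$ and $g'(d)$ dominates $d$. By symmetry, so is the block $B$. The weak saddles of $A$ and of $B$ are therefore weak saddles of $M$. Thus $A$ and $B$ have the same ordinal value, and $v(A)=v(M)=v(B)$ for every saddle invariant $v$. Finally, a game and its restriction to a weak saddle have the same ordinal value, so every function of the ordinal value is saddle invariant.
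\end{proof}

The following facts are standard.

\begin{lemma}\label{lem:val}
For every two-stage game,
\begin{equation}\label{eq:rec}
\val(\sigma[B])=\val\bigl((\val(B_{\sigma(r,c)}))_{r,c}\bigr).
\end{equation}
For every nondecreasing $u\colon O\to\Reals$, the evaluation $A\mapsto\val(u\circ A)$ is coherent, and so are $\maximin$ and $\minimax$.
\end{lemma}

\begin{proof}
Each player guarantees the right-hand side of \eqref{eq:rec} by drawing a first-stage action from an optimal strategy of the matrix on the right and, independently, an action from an optimal strategy of each $B_\omega$. If $A\simu B$, then $u\circ A\simu u\circ B$, and the image under $f$ of an optimal row strategy of $u\circ B$ guarantees $\val(u\circ B)$ in $u\circ A$. Saddle invariance now follows from \Cref{prop:sim}. Similarly, $A\simu B$ implies $\maximin(A)\ge\maximin(B)$. The analog of \eqref{eq:rec} holds for $\maximin$ because, for each $r$, the worst case of $(r,(s_\omega))$ is maximized by taking a maximin row $s_\omega$ of every $B_\omega$. The case of $\minimax$ is symmetric.
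\end{proof}

Every coherent evaluation $v$ comes with an order. Let $A\vee B$ be the two-stage game in which the row player publicly chooses between $A$ and $B$, while the column player has a single first-stage action. We write
\[
A\succeq B\qquad\text{if}\qquad v(A\vee B)=v(A),
\]
that is, if the option of playing $B$ instead of $A$ adds nothing. The strict part of $\succeq$ is denoted by $\succ$.

\begin{lemma}\label{lem:order}
Let $v$ be coherent.
\begin{enumerate}
\item[(i)] The relation $\succeq$ is transitive, and $A\simu B$ implies $A\succeq B$. Moreover, $A\succeq B\succeq A$ if and only if $v(A)=v(B)$.
\item[(ii)] If $\sigma[B]$ and $\sigma'[B']$ have the same first-stage actions and $B_{\sigma(r,c)}\succeq B'_{\sigma'(r,c)}$ for all $r$ and $c$, then $\sigma[B]\succeq\sigma'[B']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The game $A\vee B$ simulates $A$ and $B$. Any game that simulates both also simulates $A\vee B$, by using the row map of the chosen game and the pair of the two column maps. Thus $\vee$ is a least upper bound with respect to $\simu$, and so it is idempotent, commutative, and associative up to mutual simulation. By recursivity, $v(A\vee B)$ depends only on $v(A)$ and $v(B)$. By \Cref{prop:sim}, the induced operation makes the range of $v$ a semilattice, and $A\succeq B$ says that $v(A)$ is at least $v(B)$ in its partial order. If $A\simu B$, then $A\vee B$ and $A$ simulate each other, so $A\succeq B$.

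(ii) By recursivity, we may assume that both games have perfect monitoring, and we may replace each $B_\omega$ by $B_\omega\vee B'_\omega$. Then $B_\omega\simu B'_\omega$ for all $\omega$. Applying these simulations signal by signal gives $\sigma[B]\simu\sigma[B']$.
\end{proof}

\subsection{Win-Lose Games}

In this section, $O=\{0,1\}$ and $\succeq$ is the order of an arbitrary coherent evaluation $v$.

\paragraph{The games $L_{k,n}$ and $U_{k,n}$.} Let $n\ge1$ and $0\le k\le n$. In $L_{k,n}$, the row player names an element of $[n]$ and the column player names a $k$-subset of $[n]$. In $U_{k,n}$, the row player names the subset and the column player the element. In both games, the row player wins if and only if the element lies in the subset. Both have value $k/n$, but in general they have different ordinal values. Our goal is to show that $L_{k,n}\succeq U_{k,n}$. \Cref{fig:example} gives the argument in the smallest nontrivial case.

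\begin{figure}[tb]
\centering
\begin{tabular}{@{}l*{6}{c}@{}}
\toprule
 & 12 & 13 & 14 & 23 & 24 & 34\\
\midrule
1 & $1$ & $1$ & $1$ & $0$ & $0$ & $0$\\
2 & $1$ & $0$ & $0$ & $1$ & $1$ & $0$\\
3 & $0$ & $1$ & $0$ & $1$ & $0$ & $1$\\
4 & $0$ & $0$ & $1$ & $0$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{@{}l*{6}{c}@{}}
\toprule
 & 12 & 13 & 14 & 23 & 24 & 34\\
\midrule
12 & $1$ & $I_2$ & $I_2$ & $I_2$ & $I_2$ & $0$\\
13 & $I_2$ & $1$ & $I_2$ & $I_2$ & $0$ & $I_2$\\
14 & $I_2$ & $I_2$ & $1$ & $0$ & $I_2$ & $I_2$\\
23 & $I_2$ & $I_2$ & $0$ & $1$ & $I_2$ & $I_2$\\
24 & $I_2$ & $0$ & $I_2$ & $I_2$ & $1$ & $I_2$\\
34 & $0$ & $I_2$ & $I_2$ & $I_2$ & $I_2$ & $1$\\
\bottomrule
\end{tabular}
\caption{The game $L_{2,4}$ (left) does not simulate $I_2$, since any two rows lose against a common column. In the two-stage game on the right, both players name a pair, and the signal consists of the continuation game and one of the two pairs. Label the actions of $I_2$ by the elements of the announced pair, and let the other player name the element common to both pairs. If the row player's pair is announced, this shows that $L_{2,4}$ simulates the two-stage game. If the column player's pair is announced, it shows that the two-stage game simulates $U_{2,4}$. By recursivity, $L_{2,4}\succeq U_{2,4}$. Since $U_{2,4}\simu I_2\simu L_{2,4}$, all three games have the same evaluation.}
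\label{fig:example}
\end{figure}

It is convenient to identify a row with the set of columns against which it wins. Duplicate rows do not matter by \Cref{prop:sim}, so a win-lose game with column set $C$ is a nonempty family $A$ of subsets of $C$. If $g$ maps the columns of $A$ to those of $B$ and $g^{-1}(Y)\in A$ for all $Y\in B$, then $A\simu B$. In particular, every game simulates its nonempty subfamilies. For $Y\subseteq C\times Z$ and $c\in C$, we call $Y_c=\{z:(c,z)\in Y\}$ the \emph{section} of $Y$ at $c$.

For $n\ge2$ and a tuple $X=(X^1,\dots,X^n)$ of not necessarily distinct rows of $A$, let $\kappa(X,c)=|\{i:c\in X^i\}|$. The tuple is a \emph{sunflower} if $\kappa(X,c)\in\{0,1,n\}$ for all $c\in C$. Note that every pair of rows is a sunflower. Let $\Sun_n(A)$ be the game with column set $C\times[n]$ whose rows are all sets $Y$ such that, for some sunflower $X$, we have $|Y_c|=\kappa(X,c)$ for all $c\in C$.

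\begin{lemma}\label{lem:sun}
For every win-lose game $A$ and every $n\ge2$, we have $A\succeq\Sun_n(A)$.
\end{lemma}

\begin{proof}
Consider a first stage in which the row player chooses a sunflower $X$ and the column player chooses $c\in C$. The continuation game is $\sure{0}$, $I_n$, or $\sure{1}$ according to whether $\kappa(X,c)$ is $0$, $1$, or $n$. Let $G$ be the two-stage game with signal $(X,\kappa(X,c))$, and let $G'$ be the one with signal $(c,\kappa(X,c))$. In both cases, the signal set is the full product with $\{0,1,n\}$. By recursivity, $v(G)=v(G')$, so it suffices to show that $A\simu G$ and $G'\simu\Sun_n(A)$.

For the first claim, let $f$ map a row of $G$ that chooses $X$ and plays $i$ after signal $(X,1)$ to $X^i$. Let $g(c)$ be a column of $G$ that chooses $c$ and, for every $X$ with $\kappa(X,c)=1$, plays the unique $j$ with $c\in X^j$ after signal $(X,1)$. If the row wins against $g(c)$, then either $\kappa(X,c)=n$, or $\kappa(X,c)=1$ and $i=j$. In both cases $c\in X^i$, as required.

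For the second claim, let $Y\in\Sun_n(A)$ and let $X$ be a corresponding sunflower. Let $f(Y)$ be a row of $G'$ that chooses $X$ and, for every $c$ with $|Y_c|=1$, plays the element of $Y_c$ after signal $(c,1)$. Let $g$ map a column of $G'$ that chooses $c$ and plays $j$ after signal $(c,1)$ to $(c,j)$. If $(c,j)\in Y$, then either $\kappa(X,c)=n$, or $\kappa(X,c)=1$ and $Y_c=\{j\}$. In both cases $f(Y)$ wins against this column.
\end{proof}

Next, we let the row player mix $N$ arbitrary rows. Let $NA$ be the set of functions $C\to\{0,\dots,N\}$ that are sums of the indicator functions of $N$ rows of $A$, with repetitions allowed. Let $\Mix_N(A)$ be the game with column set $C\times[N]$ whose rows are all sets $Y$ such that the function $c\mapsto|Y_c|$ belongs to $NA$. The two halves of the next proof are modeled on the packing and spreading of packets in butterfly networks \citep[see][]{Lei92}.

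\begin{lemma}\label{lem:mix}
For every win-lose game $A$ and every power of two $N$, we have $A\succeq\Mix_N(A)$.
\end{lemma}

\begin{proof}
We first obtain the rows whose sections are cyclic intervals. An \emph{arc} of $\Z_d$ is a set $\{z,z+1,\dots,z+k-1\}$ with $0\le k\le d$. Let $P_d$ be the game with column set $C\times\Z_d$ whose rows are all sets $Y$ such that every $Y_c$ is an arc and $c\mapsto|Y_c|$ belongs to $dA$. Up to renaming, $P_1=A$.

Identify the set $\Z_{2d}$ with $\Z_d\times[2]$ in such a way that the first coordinate is the residue modulo $d$. Let $Y\in P_{2d}$, and write $|Y_c|=k_1(c)+k_2(c)$ with $k_1,k_2\in dA$. Cut $Y_c$ into two consecutive arcs of lengths $k_1(c)$ and $k_2(c)$. Since both lengths are at most $d$, reduction modulo $d$ maps these arcs injectively onto arcs $X^1_c$ and $X^2_c$ of $\Z_d$. This defines rows $X^1,X^2\in P_d$. The number of elements of $Y_c$ with residue $z$ equals the number of $i\in[2]$ with $(c,z)\in X^i$. Hence $P_{2d}\subseteq\Sun_2(P_d)$, and repeated use of \Cref{lem:sun} gives $A\succeq P_N$.

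We now pass from arcs to arbitrary sets. For a divisor $d$ of $N$, let $H_d$ be the subgroup of $\Z_N$ of order $d$. Let $Q_d$ be the game with column set $C\times\Z_N\times[d]$ whose rows are all sets $Y$ for which some \emph{witness} $X\in P_N$ satisfies
\[
|Y_{c,z}|=|X_c\cap(z+H_d)|\qquad\text{for all }(c,z)\in C\times\Z_N.
\]
Up to renaming, $Q_1=P_N$. Suppose that $2d$ divides $N$, identify $[2d]$ with $[d]\times[2]$, and let $Y\in Q_{2d}$ have witness $X$. Put $\delta=N/(2d)$ and, for fixed $(c,z)$,
\[
k_1=|X_c\cap(z+H_d)|,\qquad k_2=|X_c\cap(z+\delta+H_d)|.
\]
Then $|Y_{c,z}|=k_1+k_2$. Moreover, $|k_1-k_2|\le1$, because $X_c$ is an arc and the elements of the two cosets alternate around $\Z_N$. Let $e$ be the number of $j\in[d]$ such that $Y_{c,z}$ contains both $(j,1)$ and $(j,2)$. Then $e\le\lfloor(k_1+k_2)/2\rfloor=\min\{k_1,k_2\}$. Put these $e$ indices into both of two sets $Y^1_{c,z},Y^2_{c,z}\subseteq[d]$. There are $k_1+k_2-2e$ indices $j$ such that $Y_{c,z}$ contains exactly one of $(j,1)$ and $(j,2)$. Put $k_1-e$ of them into $Y^1_{c,z}$ and the other $k_2-e$ into $Y^2_{c,z}$.

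Doing this for all $(c,z)$ defines rows $Y^1,Y^2\in Q_d$: the first has witness $X$, and the second has the witness with sections $X_c-\delta$. Hence $Q_{2d}\subseteq\Sun_2(Q_d)$, and \Cref{lem:sun} gives $P_N\succeq Q_N$.

Finally, for every $Y\in\Mix_N(A)$ there is $X\in P_N$ with $|X_c|=|Y_c|$ for all $c$. Since $H_N=\Z_N$, the preimage of $Y$ under $(c,z,j)\mapsto(c,j)$ belongs to $Q_N$. Thus $Q_N\simu\Mix_N(A)$.
\end{proof}

To handle denominators that are not powers of two, we place one sunflower step between two applications of \Cref{lem:mix}.

\begin{lemma}\label{lem:LU}
For all $n\ge1$ and $0\le k\le n$, we have $L_{k,n}\succeq U_{k,n}$.
\end{lemma}

\begin{proof}
If $k\in\{0,n\}$, both games have the same constant payoff, so let $0<k<n$. Choose a power of two $N\ge n^3$ and write $N=qn+\rho$ with $0\le\rho<n$. Then $q\ge n^2\ge\rho k$, and hence $qk+\rho k\le q(k+1)\le N$. Let $T$ be the game with column set $[N]\times[n]$ whose rows are all sets $Y$ such that exactly $qk$ of the sections $Y_z$ equal $[n]$, exactly $\rho k$ are singletons, and the others are empty. We show that $L_{k,n}\succeq T\succeq U_{k,n}$.

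Let $C$ be the set of $k$-subsets of $[n]$, and let $Y\in T$. Put $K=\{z:Y_z=[n]\}$ and $J=\{z:|Y_z|=1\}$. For every $S\in C$, partition $J$ into $k$ sets $J_{S,i}$ of size $\rho$, indexed by $i\in S$, and put $J_{S,i}=\emptyset$ for $i\notin S$. For $i\in[n]$, define $X^i\subseteq C\times[N]$ by
\[
X^i_S=K\cup J_{S,i}.
\]
This section has $qk+\rho$ elements if $i\in S$ and $qk$ elements otherwise. That is the number of wins against $S$ among the following $N$ rows of $L_{k,n}$: $q$ copies of every row and $\rho$ further copies of row $i$. Hence $X^i\in\Mix_N(L_{k,n})$. Column $(S,z)$ lies in exactly $|Y_z|$ of the sets $X^1,\dots,X^n$, so they form a sunflower, and $C\times Y\in\Sun_n(\Mix_N(L_{k,n}))$. By \Cref{lem:sun,lem:mix},
\[
L_{k,n}\succeq\Mix_N(L_{k,n})\succeq\Sun_n(\Mix_N(L_{k,n}))\simu T.
\]

For the second comparison, fix a map $h\colon[n]\times[N]\to[n]$ such that $h(j,\cdot)$ takes the value $j$ exactly $q+\rho$ times and every other value exactly $q$ times. Define $g\colon[N]\times[n]\times[N]\to[n]$ by $g(z,j,y)=h(j,y)$, and let $S$ be a row of $U_{k,n}$. The section of $g^{-1}(S)$ at $(z,j)$ has $qk+\rho$ elements if $j\in S$ and $qk$ elements otherwise. Let $E_1,\dots,E_N$ be a list consisting of $qk$ copies of $[n]$, $\rho$ copies of $\{j\}$ for every $j\in S$, and empty sets. For $i\in[N]$, define $Y^i\in T$ by $Y^i_z=E_{i+z}$, with indices taken modulo $N$. Column $(z,j)$ lies in $qk+\rho$ of the rows $Y^1,\dots,Y^N$ if $j\in S$, and in $qk$ of them otherwise. Hence $g^{-1}(S)\in\Mix_N(T)$. By \Cref{lem:mix}, $T\succeq\Mix_N(T)\simu U_{k,n}$.
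\end{proof}

We can now determine all coherent evaluations of win-lose games.

\begin{theorem}\label{thm:winlose}
For every coherent evaluation of win-lose games, $\val(A)\ge\val(B)$ implies $A\succeq B$. In particular, the evaluation is a function of $\val$. Up to relabeling, the coherent evaluations of win-lose games are exactly $\val$, $\maximin$, $\minimax$, the pair $(\maximin,\minimax)$, and the constant evaluation.
\end{theorem}

\begin{proof}
Suppose that $\val(A)\ge\val(B)$. Write $\val(A)=k/n$, where $n$ is also a common denominator of an optimal row strategy of $A$ and an optimal column strategy of $B$. Then there are rows $r_1,\dots,r_n$ of $A$ such that, against each column, at least $k$ of them win. Likewise, there are columns $d_1,\dots,d_n$ of $B$ such that each row wins against at most $k$ of them. Mapping $i$ to $r_i$ and each column $c$ to a $k$-subset of $\{i:a_{r_i,c}=1\}$ shows that $A\simu L_{k,n}$. Mapping each row $s$ to a $k$-set containing $\{j:b_{s,d_j}=1\}$ and $j$ to $d_j$ shows that $U_{k,n}\simu B$. By \Cref{lem:LU}, $A\succeq B$.

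By \Cref{lem:order}(i), the evaluation is therefore a function of $\val$. It induces an equivalence relation $\approx$ on the set $\Q\cap[0,1]$ of possible values. If $p\approx p'$, then
\begin{equation}\label{eq:mix}
\lambda p+(1-\lambda)y\approx\lambda p'+(1-\lambda)y\qquad\text{for all }\lambda,y\in\Q\cap[0,1].
\end{equation}
To see this, write $\lambda=k/n$, replace each $1$ in $L_{k,n}$ by a continuation game of value $p$ and each $0$ by one of value $y$, and compare with the same construction for $p'$. By \eqref{eq:rec}, and because uniform first-stage strategies are optimal, these games have the two values in \eqref{eq:mix}. By recursivity, they have the same evaluation.

If $\approx$ is the identity, the evaluation is $\val$ up to relabeling. Otherwise, $p\approx p'$ for some $p<p'$. Let $0<x<x'<1$ be rational, and suppose that $\lambda=(x'-x)/(p'-p)$ is at most $\min\{x,1-x\}$. Then $y=(x-\lambda p)/(1-\lambda)$ lies in $[0,1]$, and \eqref{eq:mix} reads $x\approx x'$. Any two rationals in $(0,1)$ are connected by finitely many such steps, so they all lie in one class. Each of $0$ and $1$ may or may not belong to this class, and by the first statement, $0\approx1$ only if both do. Since $\val(A)=1$ if and only if $\maximin(A)=1$, and $\val(A)=0$ if and only if $\minimax(A)=0$, these four possibilities are the remaining evaluations in the list. All five are coherent by \Cref{lem:val}.
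\end{proof}

\paragraph{Complexity.} Deciding whether two win-lose games have the same ordinal value is NP-complete. Membership follows from \Cref{prop:sim}. Hardness follows from the reduction of \citet[Section~3.1]{BBS26}, which turns a formula with $n$ variables into a win-lose game whose ordinal value is $L_{n-1,n}$ if and only if the formula is satisfiable. By \Cref{thm:winlose}, the corresponding problem for any fixed coherent evaluation of win-lose games can be solved in polynomial time by linear programming.

\paragraph{The role of signals.} Simulations can be applied signal by signal, so the ordinal value itself satisfies recursivity whenever $\sigma=\sigma'$. It nevertheless distinguishes $L_{2,4}$ from $I_2$. What collapses the ordinal value to von Neumann's value is thus the remaining part of the axiom: once the players know the continuation game, it does not matter what else the signal tells them about the first stage.

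\subsection{Games with Arbitrary Payoffs}

Let $O$ be arbitrary and let $v$ be coherent. Fix payoffs $x_0<x_1$. The games with payoffs in $\{x_0,x_1\}$ are closed under taking subgames and forming two-stage games, so \Cref{thm:winlose} applies to them. For $p\in\Q\cap[0,1]$, let $W_p$ denote any such game that has value $p$ when $x_0$ is replaced by $0$ and $x_1$ by $1$. Then $v(W_p)$ is well defined, and $W_p\succeq W_{p'}$ for $p\ge p'$. We call the pair $(x_0,x_1)$ \emph{regular} if $W_p\succ W_{p'}$ whenever $p>p'$. If it is not regular, then $v(W_p)$ is the same for all $0<p<1$.

We say that $v$ is \emph{complete} if $A\succeq B$ or $B\succeq A$ for all games $A$ and $B$. In that case, the games $W_p$ of a regular pair serve as a scale on which other games can be measured.

\begin{lemma}\label{lem:scale}
Let $v$ be coherent and complete, and let $(x_0,x_1)$ be regular. For games $A$ with payoffs in $O\cap[x_0,x_1]$ and for $x\in O\cap[x_0,x_1]$, define
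\[
w(A)=\sup\{p\in\Q\cap[0,1]:A\succeq W_p\}\qquad\text{and}\qquad u(x)=w(\sure{x}).
\]
Then $A\succeq B$ implies $w(A)\ge w(B)$, the function $u$ is nondecreasing, $w(W_p)=p$, and $w(A)=\val(u\circ A)$.
\end{lemma}

\begin{proof}
Since $\sure{x_1}\simu A\simu\sure{x_0}$, we have $W_1\succeq A\succeq W_0$, so $w$ is well defined. The first three claims follow from \Cref{lem:order}(i) and regularity. If $p<u(x)$, then $\sure{x}\succeq W_p$. If $p>u(x)$, then $W_p\succeq\sure{x}$ by completeness. Given $\varepsilon>0$, we can therefore choose $p^-_{r,c},p^+_{r,c}\in\Q\cap[0,1]$ within $\varepsilon$ of $u(a_{r,c})$ such that
\[
W_{p^+_{r,c}}\succeq\sure{a_{r,c}}\succeq W_{p^-_{r,c}}.
\]
Let $G^+$ and $G^-$ be the two-stage games with perfect monitoring and continuation games $W_{p^+_{r,c}}$ and $W_{p^-_{r,c}}$, respectively. By \Cref{lem:order}(ii), $G^+\succeq A\succeq G^-$. The games $G^\pm$ have payoffs in $\{x_0,x_1\}$, so \eqref{eq:rec} gives $w(G^\pm)=\val((p^\pm_{r,c})_{r,c})$. Both numbers are within $\varepsilon$ of $\val(u\circ A)$, and $w(A)$ lies between them.
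\end{proof}

\paragraph{Rankings.} Let $D_n(A,G)$ be the two-stage game with perfect monitoring in which both players name an element of $[n]$, and then play $G$ if the elements coincide and $A$ otherwise. We say that $v$ is \emph{Archimedean} if for all games $A\succ B$ and every game $G$, there is $n$ such that $D_n(A,G)\succ B$ and $A\succ D_n(B,G)$. The next theorem applies in particular to any finite set of outcomes, such as win, tie, and loss.

\begin{theorem}\label{thm:ranking}
Suppose that $O$ has a least and a greatest element. An evaluation is coherent, complete, and Archimedean if and only if, up to relabeling, it is $A\mapsto\val(u\circ A)$ for some nondecreasing $u\colon O\to\Reals$. In this case, $A\succeq B$ if and only if $\val(u\circ A)\ge\val(u\circ B)$.
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, the value of $A\vee B$ is the larger of the values of $A$ and $B$, and
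\[
\val(u\circ D_n(A,G))=\Bigl(1-\frac1n\Bigr)\val(u\circ A)+\frac1n\val(u\circ G).
\]
Together with \Cref{lem:val}, this proves the ``if'' direction and the last statement.

Conversely, let $v$ have the three properties, and let $x_0=\min O$ and $x_1=\max O$. If $v(\sure{x_0})=v(\sure{x_1})$, then $v$ is constant by \Cref{lem:order}(i), and we take $u$ to be constant. Otherwise, $W_1\succ W_{1/2}$ or $W_{1/2}\succ W_0$. The games $D_n(W_1,W_0)$ and $D_n(W_0,W_1)$ are of the form $W_{1-1/n}$ and $W_{1/n}$. Hence $W_{1-1/n}\succ W_{1/2}$ or $W_{1/2}\succ W_{1/n}$ for some $n$, which must be at least $3$. Thus $(x_0,x_1)$ is regular.

Let $w$ and $u$ be as in \Cref{lem:scale}. By completeness, it remains to show that $A\succ B$ implies $w(A)\neq w(B)$. If $w(A)=w(B)>0$, then $w(D_n(A,W_0))<w(B)$ for all $n$. If $w(A)=w(B)=0$, then $w(D_n(B,W_1))>w(A)$ for all $n$. Since $w$ is monotone with respect to $\succeq$, both cases contradict the Archimedean property.
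\end{proof}

\paragraph{Certainty equivalents.} From now on, $O=\Reals$. A \emph{certainty equivalent} is a real-valued evaluation with $v(\sure{x})=x$ for all $x$. Recursivity then says that each continuation game may be replaced by the sure payoff it is worth. We write
\[
m(x,y)=v\begin{pmatrix}x&y\\y&x\end{pmatrix}
\]
for the worth of matching pennies with payoffs $x$ and $y$.

Let $v$ be a coherent certainty equivalent. Every game $A$ has the same evaluation as $\sure{v(A)}$, so \Cref{lem:order}(i) shows that $A\succeq B$ if and only if $v(A)\ge v(B)$. In particular, $v$ is complete, and $m$ is symmetric and nondecreasing with $m(x,x)=x$. For every pair $x_0<x_1$, recursivity and \eqref{eq:rec} give
\begin{equation}\label{eq:quarter}
v(W_{1/2})=m(x_0,x_1)\qquad\text{and}\qquad v(W_{1/4})=m(x_0,v(W_{1/2})).
\end{equation}
If the pair is regular, the function $u$ of \Cref{lem:scale} satisfies $u(v(A))=w(A)$. Hence, for payoffs in $[x_0,x_1]$,
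\begin{equation}\label{eq:hom}
u(v(A))=\val(u\circ A)\qquad\text{and}\qquad u(m(x,y))=\frac{u(x)+u(y)}2.
\end{equation}

The counting argument that lets us dispense with continuity in condition (i) below is in the spirit of \citet{BKS21}, who removed continuity from the characterization of quasi-arithmetic means.

\begin{theorem}\label{thm:ce}
For a certainty equivalent $v$, the following are equivalent.
\begin{enumerate}
\item[(i)] $v$ is coherent, and $m$ is strictly increasing in each argument.
\item[(ii)] $v$ is coherent, $m$ is continuous, and $x<m(x,y)<y$ whenever $x<y$.
\item[(iii)] There is a continuous and strictly increasing $u\colon\Reals\to\Reals$ such that
\[
v(A)=u^{-1}(\val(u\circ A))\qquad\text{for every game }A.
\]
\end{enumerate}
The function $u$ is unique up to positive affine transformations.
\end{theorem}

\begin{proof}
By \Cref{lem:val}, (iii) implies (i) and (ii). Assume (i) or (ii). In both cases, $x<m(x,y)<y$ for $x<y$. Fix $x_0<x_1$. By \eqref{eq:quarter}, $v(W_{1/4})<v(W_{1/2})$, so the pair is regular. Let $u\colon[x_0,x_1]\to[0,1]$ be as in \Cref{lem:scale}. This function is nondecreasing and attains every rational $p\in[0,1]$, namely at $v(W_p)$. It therefore has no jumps, so it is continuous and onto.

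Suppose that $u$ is not injective. Then $u^{-1}(s)=[x,y]$ for some $s$ and some $x<y$.
\begin{itemize}
\item Assume (i). By \eqref{eq:hom}, for every $z\in[x_0,x_1]$, the function $u$ equals $(s+u(z))/2$ on the interval $[m(x,z),m(y,z)]$, which has positive length. Since $u$ takes uncountably many values, we obtain uncountably many disjoint intervals of positive length, which is impossible.
\item Assume (ii). If $y<x_1$, then \eqref{eq:hom} gives $m(x,z)>y$ for all $z\in(y,x_1]$, and hence $m(x,y)\ge y$ by continuity. If $y=x_1$, then $s=1$ and $x>x_0$. Now $m(z,y)<x$ for all $z\in[x_0,x)$, and hence $m(x,y)\le x$. Both conclusions contradict (ii).
\end{itemize}
Thus $u$ is strictly increasing, and \eqref{eq:hom} yields the desired formula for payoffs in $[x_0,x_1]$.

If two continuous and strictly increasing functions $u$ and $\tilde u$ represent $v$ on an interval, then both satisfy the second equation in \eqref{eq:hom}. Hence $\tilde u\circ u^{-1}$ is continuous, increasing, and preserves midpoints, so it is positive affine. This proves uniqueness. It also shows that the functions obtained for the intervals $[-t,t]$ with $t=1,2,\dots$ extend one another once they are normalized by $u(0)=0$ and $u(1)=1$. Their union satisfies (iii).
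\end{proof}

If $v$ is \emph{translation invariant}, meaning that adding a constant to all payoffs adds the same constant to $v$, no assumption on $m$ is needed.

\begin{corollary}\label{cor:cara}
The coherent and translation invariant certainty equivalents are exactly $\val$, $\maximin$, $\minimax$, and the maps $A\mapsto u_\alpha^{-1}(\val(u_\alpha\circ A))$, where $u_\alpha(x)=e^{\alpha x}/\alpha$ and $\alpha\neq0$. Among these, only $\val$ satisfies $v(-A^{\top})=-v(A)$ for all $A$.
\end{corollary}

\begin{proof}
All listed maps are translation invariant, and they are coherent by \Cref{lem:val}. Conversely, let $v$ be coherent and translation invariant, and put $\mu(d)=m(0,d)$ for $d\ge0$. Both $\mu(d)$ and $d-\mu(d)=-m(-d,0)$ are nonnegative and nondecreasing in $d$. Hence $\mu$ is continuous, and so is $m$.

If $0<\mu(d)<d$ for all $d>0$, then \Cref{thm:ce}(ii) holds. By uniqueness, every translate $x\mapsto u(x+t)$ of the utility function is a positive affine transformation of $u$. It is classical that, up to positive affine transformations, the only continuous and strictly increasing functions with this property are the identity and the functions $u_\alpha$ \citep{Nag30,Acz66}.

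Otherwise, either $\mu(d)=0$ for all small $d$ or $\mu(d)=d$ for all small $d$. Replacing $v$ by $A\mapsto-v(-A^{\top})$ preserves our assumptions, exchanges these two cases, and exchanges $\maximin$ with $\minimax$. So assume the first case, and let $x_0<x_1$. If this pair were regular, \eqref{eq:hom} would give $u(x)=u(x+d)$ for all small $d$ and all $x\in[x_0,x_1-d]$, contradicting $u(x_0)\neq u(x_1)$. Hence $v(W_p)$ equals some constant $\theta\ge x_0$ for all $0<p<1$. By \eqref{eq:quarter}, $\mu(\theta-x_0)=\theta-x_0$, which forces $\theta=x_0$ because $d-\mu(d)>0$ for all $d>0$. Thus $v$ agrees with $\maximin$ on all games with at most two payoffs.

Now let $A$ be arbitrary, let $x_0=\maximin(A)$, and let $x_1$ exceed all entries of $A$. Obtain $A'$ by raising all entries that are at most $x_0$ to $x_0$, and all others to $x_1$. Then $A'\simu A\simu\sure{x_0}$ and $v(A')=\maximin(A')=x_0$, so $v(A)=x_0$.

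Finally, $v(-A^{\top})=-v(A)$ holds for $\val$ and implies $m(-1,1)=0$. For the other maps in the list, $m(-1,1)$ equals $-1$, $1$, or $\ln(\cosh\alpha)/\alpha$, none of which is $0$.
\end{proof}

None of the three requirements in \Cref{thm:ce}(i) can be dropped. The average of all entries violates only saddle invariance, the midpoint of $\maximin$ and $\minimax$ violates only recursivity, and $\maximin$ violates only strict monotonicity of $m$. Two questions remain open. We do not know whether \Cref{thm:ce} still holds if recursivity is required only under perfect monitoring. Nor do we know whether, with three or more payoffs and no assumption besides coherence, the evaluation of $A$ is always determined by the numbers $\val(u\circ A)$ for nondecreasing $u$.

\def\bibfont{\small}
\end{document}
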